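\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of Equilibrium Selection in\\ Two-Type Cursed Job Market Signaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin and Tan (2025) show that their cursed intuitive criterion selects the Riley outcome in the two-type Spence game when the firm partly neglects the information in education. We give a shorter, self-contained proof. It applies the criterion once and then locates the high type's choice with one chain of inequalities. Pooling, hybrid and separating equilibria need no separate treatment, and neither does full cursedness. The proof allows arbitrary mixed strategies and uses no differentiability or convexity of costs. We test equilibrium dominance against the wages a cursed firm can offer, as Lin and Tan's proof does, and we leave beliefs unrestricted when both types are dominated. Their printed definition differs on these two points, and we show that the result fails without either convention.
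\end{abstract}

\section{Introduction}

In the labor market of \citet{spence1973}, an able worker buys unproductive education to set themselves apart from a less able one. The model has many equilibria. With two types, however, the Intuitive Criterion of \citet{cho1987} leaves a single outcome: separation at the least possible cost, known as the Riley outcome \citep{riley1979}.

This prediction presumes a firm that draws the full inference from what it sees. \citet{eyster2005} model \emph{cursed} players, who draw only part of that inference, and \citet{fong2025} carry the idea to multi-stage games through the cursed sequential equilibrium ($\chi$-CSE), where $\chi\in[0,1]$ measures the neglect. \citet{lin2025} bring this concept to Spence's game and adapt the Intuitive Criterion to it. Their main result, Proposition 5 of their paper, is that one outcome survives for each $\chi$. The low type acquires no education, and the high type acquires the amount that would cost the low type $1-\chi$ times the productivity gap.

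How much must one know about the set of equilibria to reach this conclusion? The proof of Lin and Tan follows the classical argument of Cho and Kreps, the simplest earlier proof we know, and proceeds by elimination. One deviation removes the equilibria in which the types share a message. The separating equilibria are characterized, and a second deviation removes all but the cheapest. The case $\chi=1$ is handled on its own. We show that none of this classification is needed.

Sections \ref{sec:beliefs} and \ref{sec:game} set up the model. Cursedness enters only by narrowing the range of wages to an interval $[w_L,w_H]$, an instance of the virtual game of \citet{eyster2005}. One could at this point quote the theorem of Cho and Kreps, but that would only move the case analysis into a citation. We argue from the definitions instead.

Section \ref{sec:criterion} contains the selection result (Proposition \ref{prop:main}). Take any equilibrium that satisfies the criterion, and let $x$ be the most education the low type would accept in exchange for the top wage $w_H$. The criterion guarantees the high type the payoff from $x$ at that wage. Writing $c_L,c_H$ for the costs and $w(\cdot)$ for the wage schedule, every optimal choice $e$ of the high type then satisfies
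\[
c_L(x)-c_L(e)\;\le\; w_H-w(e)\;\le\; c_H(x)-c_H(e).
\]
The middle term is nonnegative and extra education costs the low type more, so $e=x$ and $w(x)=w_H$. Since the firm breaks even, the low type is left with $w_L$, and this determines $x$.

The ingredients are classical. The low type's indifference point is the device with which Cho and Kreps, and after them Lin and Tan, break a pooling equilibrium. Reasoning from a payoff that the informed party can guarantee is familiar from \citet{maskin1992}. Our contribution is to define $x$ in an arbitrary equilibrium and to show directly that it \emph{is} the high type's choice. At $\chi=0$ the argument proves the two-type theorem of Cho and Kreps for this model.

The statement requires some care. We use the dominance test that Lin and Tan apply in their proof, and we follow the usual practice of imposing no restriction at a message that is dominated for every type. Their printed definition differs in both respects, and under it the result is false (Remark \ref{rem:reading} and Appendix B). Finally, we record short proofs of their other characterizations: the pure equilibria in Section \ref{sec:game}, and the separating equilibrium with a continuum of types and quadratic costs in Section \ref{sec:continuum}. The selection proof uses neither.

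\section{Cursed Beliefs in Signaling Games}
\label{sec:beliefs}

A sender learns a type $\theta$, drawn from a finite set $\Theta$ with full-support prior $F$, and sends a message $m$ according to $\sigma(\cdot|\theta)$. A receiver sees $m$, forms a belief $\mu(\cdot|m)$ and acts. Let $\bar\sigma=\sum_\theta F(\theta)\sigma(\cdot|\theta)$ be the overall distribution of messages.

A $\chi$-cursed receiver updates as if type $\theta$ played $\chi\bar\sigma+(1-\chi)\sigma(\cdot|\theta)$. These perceived strategies also average to $\bar\sigma$. Hence, when $\bar\sigma(m)>0$, the receiver's belief is $F(\theta)[\chi\bar\sigma(m)+(1-\chi)\sigma(m|\theta)]/\bar\sigma(m)$, that is,
\begin{equation}\label{eq:belief}
\mu(\theta|m)=\chi F(\theta)+(1-\chi)\nu(\theta|m),
\end{equation}
where $\nu(\cdot|m)$ is the ordinary posterior. At other messages, $\chi$-consistency asks that beliefs be limits of such beliefs along totally mixed strategies. Since the simplex is compact, a limit again has the form \eqref{eq:belief} for some distribution $\nu(\cdot|m)$.

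With a continuum of messages, no strategy gives every message positive probability. Like Lin and Tan in their proofs, we therefore work with the form \eqref{eq:belief} itself.\footnote{Appendix B verifies that the beliefs in the two-type equilibria we construct are limits along full-support trembles.} Strategies may be arbitrary Borel probability measures.

\begin{definition}\label{def:cse}
A $\chi$-CSE consists of strategies and beliefs such that each sender type chooses an optimal message with probability one, the receiver responds optimally to $\mu(\cdot|m)$ at every $m$, and \eqref{eq:belief} holds for a measurable belief system $\nu$ that obeys Bayes' rule:
\begin{equation}\label{eq:bayes}
\int_B \nu(\theta|m)\,d\bar\sigma(m)=F(\theta)\,\sigma(B|\theta)
\quad\text{for every type $\theta$ and Borel set $B$.}
\end{equation}
\end{definition}

A message is \emph{off-path} if it lies outside the support of $\bar\sigma$.\footnote{One could instead call every message of probability zero off-path. This can only strengthen the criterion of Section \ref{sec:criterion}, and it changes nothing for pure strategies, so Proposition \ref{prop:main} holds under that convention too.}

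\section{The Two-Type Job Market Game}
\label{sec:game}

The sender is a worker whose productivity is $\theta_H$ with probability $p\in(0,1)$ and $\theta_L$ otherwise, where $\theta_H>\theta_L\ge0$. The worker picks education $e\ge0$, and a firm then picks a wage $w\ge0$. Type $\theta_i$ earns $w-c_i(e)$. The firm earns $-(w-\theta_i)^2$, so it pays the expected productivity under its belief. We assume the following about costs.
\begin{itemize}
\item[(C)] The functions $c_L$ and $c_H$ are continuous, strictly increasing and zero at zero; $c_L$ is unbounded; and $c_L-c_H$ is strictly increasing.
\end{itemize}
The smooth, convex costs of Lin and Tan, for which $0<c_H'<c_L'$, satisfy (C).

Write $\nu(e)=\nu(\theta_H|e)$, and define
\[
w_i=\chi\E[\theta]+(1-\chi)\theta_i,\qquad G=w_H-w_L=(1-\chi)(\theta_H-\theta_L).
\]
By \eqref{eq:belief}, the wage schedule in a $\chi$-CSE is
\begin{equation}\label{eq:wage}
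w(e)=w_L+\nu(e)\,G\;\in\;[w_L,w_H].
\end{equation}
Because $e=0$ is free, the equilibrium payoff $u_i$ of each type also lies in $[w_L,w_H]$. Moreover, $\nu(e)$ has mean $p$ by \eqref{eq:bayes}, so the firm breaks even: if $\bar w_i$ is the expected wage of type $\theta_i$, then
\begin{equation}\label{eq:even}
p\,\bar w_H+(1-p)\,\bar w_L=p\,w_H+(1-p)\,w_L.
\end{equation}
These facts are all the preparation that the selection proof needs. To show what there is to select from, we also state Propositions 3 and 4 of Lin and Tan.

\begin{proposition}\label{prop:pure}
Under \textup{(C)}, the pure choices $(e_L,e_H)$ arise in a $\chi$-CSE if and only if either
\begin{itemize}
\item[1.] $e_L=0<e_H$ and $c_H(e_H)\le G\le c_L(e_H)$, or
\item[2.] $e_L=e_H$ and $c_L(e_L)\le pG$.
\end{itemize}
\end{proposition}

For $\chi<1$, each case describes an interval of education levels whose endpoints weakly fall as $\chi$ rises. A more cursed firm pays a smaller premium, and a smaller premium supports less signaling.

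\section{Selection by the Cursed Intuitive Criterion}
\label{sec:criterion}

An education level is \emph{dominated} for a type if even the top wage would leave that type below its equilibrium payoff. The set of types for which $e$ is dominated is thus
\[
T(e)=\{\theta_i:\;u_i>w_H-c_i(e)\}.
\]
The criterion gives these types the least weight that \eqref{eq:belief} permits.

\begin{definition}\label{def:criterion}
A $\chi$-CSE satisfies the $\chi$-cursed intuitive criterion if, at every off-path $e$ with $T(e)\ne\Theta$, we have $\mu(\theta|e)=\chi F(\theta)$ for all $\theta\in T(e)$.
\end{definition}

In particular, an off-path level that is dominated for the low type alone earns $w_H$.

\begin{remark}\label{rem:reading}
Definition 5 of Lin and Tan, as printed, differs from Definition \ref{def:criterion} in two ways.
\begin{itemize}
\item It does not exempt messages with $T(e)=\Theta$. At such a message it asks for probabilities that sum to $\chi$, so under their cost assumptions no equilibrium passes when $\chi<1$.
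\item It tests dominance against best responses to all beliefs, which puts $\theta_H$ in place of $w_H$. Both steps of their proof use $w_H$. With $\theta_H$, and with the exemption restored, a continuum of outcomes survives for every $\chi\in(0,1)$.
\end{itemize}
Both claims are proved in Appendix B.
\end{remark}

We can now state the selection theorem. As in Lin and Tan's proof, uniqueness concerns education and wages on the equilibrium path, since the criterion leaves some off-path beliefs free.

\begin{proposition}\label{prop:main}
Assume \textup{(C)} and let $\chi\in[0,1]$. Some $\chi$-CSE satisfies the criterion of Definition \ref{def:criterion}. In every $\chi$-CSE that does, pure or mixed, with probability one the low type chooses $0$ and is paid $w_L$, and the high type chooses
\[
e^*=c_L^{-1}\big((1-\chi)(\theta_H-\theta_L)\big)
\]
and is paid $w_H$.
\end{proposition}

For $\chi<1$ this is the Riley outcome, and for $\chi=1$ it is pooling at zero.

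The reason can be seen in the plane of education and wages. In any equilibrium, the wage schedule lies weakly below two curves: the horizontal line at $w_H$ and the low type's equilibrium indifference curve. These meet at a corner $(x,w_H)$. Among all points below both curves, the corner is the high type's unique favorite. The criterion lets the high type get arbitrarily close to it from the right, so the high type must be at the corner.

Nothing in this picture depends on whether the types pool, mix or separate. The two deviations of the earlier proof are both deviations toward this corner: $x$ is the level called $e'$ in Step 1 of Lin and Tan's proof, and it is the level called $\underline e_H^\chi$ in their Step 2. Defining $x$ from the low type's payoff merges those steps. It also removes the need to compute the posterior at a shared message, to characterize the separating equilibria, or to set aside the case $\chi=1$.

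\section{Application: Wage Compression with Many Types}
\label{sec:continuum}

The wage formula also shortens Proposition 6 of Lin and Tan. Let $\theta$ have a positive density on $[\underline\theta,\bar\theta]$, with $\underline\theta>0$, and let education cost $e^2/\theta$. Beliefs are again the mixture \eqref{eq:belief}, now of probability measures, and every type optimizes. An equilibrium is \emph{separating} if each type $\theta$ chooses a distinct level $e(\theta)$ and $\nu(\cdot|e(\theta))$ is the point mass at $\theta$.

\begin{proposition}\label{prop:continuum}
In this game, a separating $\chi$-CSE exists for each $\chi<1$, and every separating $\chi$-CSE has
\[
e(\theta)=\sqrt{\tfrac12(1-\chi)(\theta^2-\underline\theta^2)},\qquad
w(e(\theta))=\chi\E[\theta]+(1-\chi)\theta .
\]
For $\chi=1$, the only equilibrium has zero education for all types and the constant wage $\E[\theta]$.
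\end{proposition}

Wage differences are thus $1-\chi$ times productivity differences. Lin and Tan obtain the schedule from a first-order condition and a differential equation. We complete a square, which gives necessity and sufficiency together and does not presuppose a differentiable schedule. This is a special case of the envelope argument of \citet{myerson1981}. \citet{mailath1987} derives differentiability from incentive compatibility in general signaling models, and \citet{frankel2026} make the connection to Myerson's argument for multiplicative costs.

\newpage
\appendix
\setcounter{proposition}{0}
\renewcommand{\theproposition}{S.\arabic{proposition}}
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Proofs}

The three proofs are independent of one another.

\subsection*{Proof of Proposition \ref{prop:pure}}

Given pure choices, Bayes' rule fixes the on-path wages. The choices arise in a $\chi$-CSE exactly when neither type prefers the other's choice and each earns at least $w_L$. These conditions are necessary because $u_i\ge w_L$. They are sufficient because setting $\nu=0$ off the path holds every other deviation to a payoff of at most $w_L$.

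If $e_L\ne e_H$, the wages are $w_L$ and $w_H$, and the conditions read $e_L=0$ and $c_H(e_H)\le G\le c_L(e_H)$. If $e_L=e_H$, the wage is $w_L+pG$, and since $c_H\le c_L$ the conditions read $c_L(e_L)\le pG$. $\blacksquare$

\subsection*{Proof of Proposition \ref{prop:main}}

\noindent\textbf{Step 1: Uniqueness.}\; Take a $\chi$-CSE that satisfies the criterion. Since $u_L\le w_H$, by (C) there is an $x\ge0$ with
\[
u_L=w_H-c_L(x).
\]
We claim that
\[
u_H\ge w_H-c_H(x).
\]
If not, continuity gives an interval $I=(x,x+\varepsilon)$ on which $w_H-c_H(e)>u_H$. Every $e\in I$ is dominated for the low type alone, so the low type does not use $I$. Some $e\in I$ therefore earns $w_H$: by Bayes' rule \eqref{eq:bayes} if $\bar\sigma(I)>0$, and by the criterion if $\bar\sigma(I)=0$. That level gives the high type more than $u_H$, a contradiction.

Now let $e$ be any optimal choice of the high type. From $w(e)-c_L(e)\le u_L$ and $w(e)-c_H(e)=u_H$ we obtain
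\[
c_L(x)-c_L(e)\;\le\;w_H-w(e)\;\le\;c_H(x)-c_H(e).
\]
The middle term is nonnegative, so $e\le x$. The outer terms give $(c_L-c_H)(x)\le(c_L-c_H)(e)$, so $x\le e$. Hence $e=x$ and $w(x)=w_H$.

As the high type is paid $w_H$, the low type's expected wage is $w_L$ by \eqref{eq:even}. But $u_L\ge w_L$, so the low type's expected cost is zero. The low type thus chooses $0$ with probability one, and $u_L=w(0)=w_L$. The definition of $x$ now gives $c_L(x)=G$, that is, $x=e^*$.

\bigskip

\noindent\textbf{Step 2: Existence.}\; Let the low type choose $0$ and the high type $e^*$. Let $\nu$ follow Bayes' rule on the path and equal $0$ off it. By \eqref{eq:wage}, the firm pays $w_H$ at $e^*$, and $w_L$ at $0$ and at every off-path level.\footnote{This includes $\chi=1$, where $e^*=0$ and $w_L=w_H$.} Only $0$ and $e^*$ can then be optimal. Since $c_H(e^*)\le c_L(e^*)=G$, the low type is indifferent between them and the high type weakly prefers $e^*$. So this is a $\chi$-CSE, with $u_i=w_H-c_i(e^*)$ for both types. It follows that $T(e)=\emptyset$ for $e\le e^*$ and $T(e)=\Theta$ for $e>e^*$, and the criterion holds. $\blacksquare$

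\subsection*{Proof of Proposition \ref{prop:continuum}}

If $\chi=1$, the wage is $\E[\theta]$ at every level, and every type chooses zero. Let $\chi<1$. Under separation, \eqref{eq:belief} gives the stated wages. Put $g(\theta)=e(\theta)^2-\frac12(1-\chi)\theta^2$. Type $\theta$ does not gain by imitating type $t$ if and only if $e(\theta)^2-e(t)^2\le(1-\chi)\theta(\theta-t)$, or equivalently
\[
g(\theta)-g(t)\le\tfrac12(1-\chi)(\theta-t)^2 .
\]
A constant $g$ satisfies all these inequalities. Conversely, exchanging $\theta$ and $t$ shows that they imply $|g(\theta)-g(t)|\le\frac12(\theta-t)^2$, so $g$ has derivative zero everywhere and is constant.

Type $\underline\theta$ receives the lowest wage that \eqref{eq:belief} allows, and so must choose zero. This fixes the constant and yields the stated schedule. To support the schedule, let $\nu$ be the point mass at $\underline\theta$ off the path. Every off-path level is then worse than imitating $\underline\theta$. $\blacksquare$

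\section{Supplementary Results}

\subsection*{The Two Conventions in Definition \ref{def:criterion} Are Needed}

Let $\widehat T(e)=\{\theta_i:u_i>\theta_H-c_i(e)\}$, the set that appears in the printed definition of Lin and Tan.

\begin{proposition}
Assume \textup{(C)} and that $c_H$ is unbounded, as it is in Lin and Tan's model.
\begin{itemize}
\item[1.] Let $\chi<1$. If Definition \ref{def:criterion} is imposed also at messages dominated for both types, then no $\chi$-CSE satisfies it, whether $T$ or $\widehat T$ is used.
\item[2.] Let $0<\chi<1$. If $\widehat T$ replaces $T$ in Definition \ref{def:criterion}, then the choices $(0,z)$ arise in a surviving $\chi$-CSE whenever
\[
c_H(z)\le G\le c_L(z)\le\theta_H-w_L .
\]
These levels $z$ form a nondegenerate interval with left endpoint $e^*$.
\end{itemize}
\end{proposition}

\noindent\emph{Proof:} For part 1, all sufficiently large $e$ are dominated for both types, and hence are off-path. The probabilities required there sum to $\chi<1$.

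For part 2, the interval is nondegenerate because $c_H(e^*)<G=c_L(e^*)<\theta_H-w_L$. Fix $z$ in it, and set $\nu(e)=0$ for $e<z$ and $\nu(e)=1$ for $e\ge z$. Only $0$ and $z$ can be optimal, and $c_H(z)\le G\le c_L(z)$ makes $(0,z)$ an equilibrium, with $u_L=w_L$ and $u_H=w_H-c_H(z)$.

If $e<z$, then $\theta_H-c_i(e)>\theta_H-c_i(z)\ge u_i$ for both types, so $\widehat T(e)$ is empty. If $e>z$, the belief gives the low type the least possible weight, so it can fail only if $\widehat T(e)=\{\theta_H\}$. However,
\[
u_H-u_L=G-c_H(z)\le c_L(z)-c_H(z)<c_L(e)-c_H(e).
\]
Thus $u_H+c_H(e)<u_L+c_L(e)$, and $\theta_H\in\widehat T(e)$ implies $\theta_L\in\widehat T(e)$. $\blacksquare$

\medskip

For instance, take Lin and Tan's numerical example, with $c_i(e)=e/\theta_i$, $\theta_L=1$, $\theta_H=2$ and $p=\frac12$, and let $\chi=\frac12$. Then $e^*=\frac12$, yet every $z\in[\frac12,\frac34]$ survives under $\widehat T$.

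\subsection*{Trembles for the Constructed Equilibria}

Each two-type equilibrium constructed above has pure choices $(e_L,e_H)$ and a measurable $\nu$ that follows Bayes' rule at those choices. For small $\varepsilon>0$, let type $\theta_i$ tremble with the everywhere positive density
\[
\frac{\varepsilon\,[\nu(\theta_i|e)+\varepsilon]\exp(-e)}{F(\theta_i)}
\]
and place the remaining probability on $e_i$. At $e_L$ and $e_H$, the posterior computed from the atoms tends to $\nu$ as $\varepsilon\to0$. At every other level, the posterior computed from the densities is $[\nu(\theta_i|e)+\varepsilon]/(1+2\varepsilon)$, which also tends to $\nu(\theta_i|e)$. Hence the trembling strategies converge to the equilibrium strategies in total variation, and their cursed beliefs converge to $\mu$ at every $e$.

\end{document}
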